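# A Quarter-Circle Threshold for Sparse Approximation with a First-Order Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward selection competes with an $S$-sparse solution by using $K>S$ atoms. Its guarantees depend on a ratio $\kappa$ between smoothness along $R$-sparse directions and strong convexity along $(K+S)$-sparse directions. The classical analysis takes $R=1$, while the extension of Yuan and Yan to the simplex takes $R=K+1$. We determine how the best possible sparsity depends on $R$. As $S\to\infty$ with $R/K\to\alpha\in[0,1]$, the threshold is
$$\frac KS=1+\frac{2(\kappa-1)}{1+\sqrt{1-(1-\alpha)^2}}.$$
Below it, in dimension at least a large multiple of $S$, every randomized algorithm needs exponentially many value and gradient queries. The hard objectives are convex but not quadratic. Above it, polynomially many queries suffice, provided that smoothness is certified by a known quadratic majorant. This proviso is unnecessary for $R=2$ and for $R\ge K$. We also find the threshold when strong convexity is assumed at a higher level. The results cover unconstrained, non-negative and simplex-constrained vectors, as well as low-rank and positive semidefinite matrices.

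## 1 Introduction

We study the minimization of a differentiable convex function $f$ over the sparse points of a convex set $C$. Exact minimization is intractable in general, so the output is allowed more atoms than its competitors. Given $S\le K$ and $\epsilon>0$, the task is to find a $K$-sparse $x\in C$ with
$$f(x)\le f(\bar x)+\epsilon\quad\text{for every $S$-sparse }\bar x\in C.\tag{1}$$

Yuan & Yan (2012) proposed forward basis selection for such problems and analyzed its non-negative and convex variants. Their results measure smoothness at two very different sparsity levels: their Theorem 1 uses single atoms, and their Theorem 2 uses combinations of $K+1$ atoms. This raises the question of what each level of smoothness is worth. How small can $K$ be made, by any efficient method, when smoothness is known at level $R$ and strong convexity at level $T$?

We answer this question in the first-order oracle model, asymptotically in $S$, for $R\le K+1$ and $T\ge K+S$. The lower bound hides a sparse solution inside a quadratic whose curvature is tuned to $R$ and $T$. The matching algorithm takes gradients at a point whose small coefficients have been shrunk, by a factor that again depends on $R$ and $T$. For general $R$, the algorithm uses a quadratic majorant of $f$, and the lower bound holds even when one is supplied.

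### 1.1 Notation

The space $\mathcal E$ is $\mathbb R^N$, $\mathbb R^{N\times N}$, or the symmetric $N\times N$ matrices, with Euclidean norm $\|\cdot\|$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries, and a matrix is $k$-sparse if its rank is at most $k$. We identify vectors with diagonal matrices, which defines $\operatorname{tr}x$, $I$ and $x\succeq0$ for them. We write $\|x\|_1$ for the $\ell_1$ or nuclear norm.

The feasible set $C$ is one of
$$\mathcal E,\quad\{\|x\|_1\le r\},\quad\{x\succeq0\},\quad\{x\succeq0,\ \operatorname{tr}x\le r\},\quad\triangle_r=\{x\succeq0,\ \operatorname{tr}x=r\}.$$
The last three apply to vectors and symmetric matrices.

The entries, singular values or eigenvalues of $x\in C$ give an expansion $x=\sum_i x_iv_i$, with $x_i>0$ and at most $N$ orthonormal $1$-sparse atoms $v_i$. Replacing the $x_i$ by non-negative numbers with the same sum keeps the point in $C$.

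Let $D_f(x,d)=f(x+d)-f(x)-\langle\nabla f(x),d\rangle$. The restricted conditions of Yuan & Yan (2012), with $\mu=\rho_-(T)>0$ and $L=\rho_+(R)$, are that for all $x\in\mathcal E$,
$$D_f(x,d)\ge\tfrac\mu2\|d\|^2\quad\text{for $T$-sparse }d,\tag{2}$$
$$D_f(x,d)\le\tfrac L2\|d\|^2\quad\text{for $R$-sparse }d.\tag{3}$$
A self-adjoint operator $B$ is a *majorant* if
$$D_f(x,d)\le\tfrac12\langle d,Bd\rangle\ \text{ for all }x,d,\qquad\langle d,Bd\rangle\le L\|d\|^2\ \text{ for $R$-sparse }d.\tag{4}$$
Condition (4) implies (3). A *query* returns $f(x)$ and $\nabla f(x)$ at any $x\in\mathcal E$, sparse or not.

### 1.2 Guarantees for Forward Selection

For unconstrained vectors, Shalev-Shwartz et al. (2010) showed that fully corrective selection achieves (1) with $K$ of order $\kappa S\ln(\epsilon_0/\epsilon)$. Here $\epsilon_0$ is the initial gap and $\kappa=\rho_+(1)/\rho_-(K+S)$. Theorem 2 of Yuan & Yan (2012) gives a counterpart on the simplex. Its condition requires $K\ge4\kappa S\ln(\epsilon_0/\epsilon)$, now with $\kappa=\rho_+(K+1)/\rho_-(K+S)$.

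Section 2 states the lower bound and Section 3 the matching algorithm. Section 4 applies them to these guarantees. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendix.

## 2 A Lower Bound for All Algorithms

For $\alpha\in[0,1]$ and $\sigma\in(0,1]$, define
$$s(\alpha,\sigma)=\frac{1-\alpha}{1+\sqrt{\alpha(1+\sigma-\alpha\sigma)}},\qquad\Gamma(\alpha,\sigma)=\frac1{1+\sigma s(\alpha,\sigma)^2}.$$
The number $s=s(\alpha,\sigma)$ is the unique solution in $[0,1]$ of
$$(1-s)^2=\alpha(1+\sigma s^2).\tag{5}$$

We consider integers $1\le R\le K+1$ and $T\ge K+S$ such that, as $S\to\infty$,
$$\frac KS\to m\in(1,\infty),\qquad\frac RK\to\alpha,\qquad\frac K{T-S}\to\sigma>0.\tag{6}$$
The critical condition number is
$$\kappa^*=1+(m-1)\,\Gamma(\alpha,\sigma).$$
The usual choice $T=K+S$ gives $\sigma=1$ and
$$\Gamma(\alpha,1)=\tfrac12\Big(1+\sqrt{1-(1-\alpha)^2}\Big),$$
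so that $2\Gamma-1$ traces a quarter circle.

**Theorem 1.** *Assume (6) and fix $\kappa>\kappa^*$. There is $c_0>0$ such that the following holds for all large $S$ and all $N\ge S/c_0$. There are constants $\mu\le1$ and $L\le\kappa\mu$, an operator $B$, and a distribution of pairs $(f,\bar x)$ with these properties.*

*(a) Each $f$ is convex, satisfies (2) and (4), and has $\|\nabla f(0)\|\le\sqrt N$. Each $\bar x$ is $S$-sparse and lies in $\triangle_1$.*

*(b) Let a randomized algorithm know $\mu$, $L$, $B$ and the distribution, and make at most $Q$ queries. The probability that it outputs a $K$-sparse $x\in\mathcal E$ with $f(x)\le f(\bar x)+c_0/S$ is at most $(Q+1)(S/N)^{c_0S}$.*

Appendix A.1 contains the proof. The competitor lies in $\triangle_1$ and the output is unconstrained, so the theorem applies to all five feasible sets, with $r=1$.

The hard objective is
$$f(x)=\underbrace{\frac12\|x\|^2+\frac\beta{2S}(\operatorname{tr}x-1)^2-\frac{\operatorname{tr}x-1}K}_{f_0(x)}-\frac c2\big(\langle u,x\rangle-\theta\|x\|\big)_+^2,\qquad u=\frac\Pi{\sqrt S}.\tag{7}$$
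Here $\Pi$ is a uniformly random orthogonal projector of rank $S$. In the vector case it is the indicator of a uniformly random $S$-subset.

The last term lowers $f$ near $\bar x=\Pi/S$ and vanishes at most other points. The term with $\beta$ restores some of the lost curvature along $T$-sparse directions, at a cost of $\beta R/S$ in smoothness. Balancing these two effects produces $\Gamma$.

## 3 A Matching Algorithm

### 3.1 General Smoothness Levels

Fix $s\in[0,1]$, and let $x=\sum_ix_iv_i\in C$ have more than $K$ atoms. Choose $\lambda>0$ so that
$$\sum_i\min(1,x_i/\lambda)=K.$$
Call $H=\{i:x_i\ge\lambda\}$ the *head* and its complement $J$ the *tail*. Put $\pi_i=x_i/\lambda$ for $i\in J$. These numbers sum to the integer $k=K-|H|$. With $\tau=K\lambda/S$, define
$$z=\sum_iz_iv_i=\sum_{i\in H}x_iv_i+s\sum_{i\in J}x_iv_i,\qquad p=\sum_i(\tau-z_i)_+v_i,\qquad F(x)=\nabla f(z)+\mu p.$$
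Writing $B_{ij}=\langle v_i,Bv_j\rangle$ and $\Lambda=\ln(1+2K)$, define also
$$U(x)=f(x)+\frac{\lambda^2}2\Big(\sum_{i\in J}B_{ii}\pi_i(1-\pi_i)+L\Lambda\Big).$$
If $x$ is already $K$-sparse, set $F(x)=\nabla f(x)$ and $U(x)=f(x)$.

The quantity $U(x)$ bounds the objective value after rounding.

**Lemma 1.** *Assume (4). Given $x\in C$, at most $N^3$ queries suffice to find a $K$-sparse $x'\in C$ with $f(x')\le U(x)$.*

Although $U$ need not be convex, $F$ acts as its subgradient when tested against sparse competitors.

**Lemma 2.** *Assume (2) and (4), with $1\le R\le K+1$ and $T\ge K+S$. Put*
$$\kappa=\frac L\mu,\qquad\hat\alpha=\frac{R-1}{K+\sqrt K},\qquad\hat\sigma=\frac K{T-S},\qquad s=s(\hat\alpha,\hat\sigma).$$
*Suppose that*
$$\kappa-1+\frac{\kappa\Lambda}K\le\Big(\frac KS-1\Big)\Gamma(\hat\alpha,\hat\sigma).\tag{8}$$
*Then, for all $x\in C$ and all $S$-sparse $\bar x$,*
$$U(x)-f(\bar x)\le\langle F(x),x-\bar x\rangle.\tag{9}$$

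The two lemmas are proved in Appendices A.2 and A.3. Inequality (9) allows a cutting-plane method to be used.

If $C$ is unbounded, first intersect it with $\{\|x\|_1\le r\}$, where $r=2\sqrt S\|\nabla f(0)\|/\mu$. At the end, return the better of $0$ and the computed point.

**Algorithm 1: Shrunken-Tail Cutting.**

1. Start from the ellipsoid $\{\|x\|\le r\}\cap\operatorname{aff}C$.
2. At each iteration, let $x$ be the center of the current ellipsoid.
   - If $x\notin C$, cut with a hyperplane separating $x$ from $C$.
   - If $x\in C$, record $U(x)$ and keep the half-space $\{y:\langle F(x),y-x\rangle\le0\}$. Stop if this linear function vanishes on $\operatorname{aff}C$.
   - Replace the retained half of the ellipsoid by its smallest enclosing ellipsoid.
3. Apply Lemma 1 to the recorded point with the least $U$.

**Theorem 2.** *Under the assumptions of Lemma 2, and given $\mu$, $L$ and $B$, Algorithm 1 finds a $K$-sparse $x\in C$ satisfying (1) with*
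$$O\big(n^2\ln(2N+NrG/\epsilon)+N^3\big)$$
*queries, where $n=\dim\mathcal E$ and $G=\|\nabla f(0)\|+2NLr$. Under (6), condition (8) holds for every fixed $\kappa<\kappa^*$ once $S$ is large.*

Appendix A.4 contains the proof. Theorems 1 and 2 concern the same class of objectives and the same oracle, so $\kappa^*$ is the exact threshold for that class.

### 3.2 Two Special Cases

At the two ends of the quarter circle, both the majorant and the lower-order terms can be dropped.

**Theorem 3.** *Assume only (2) and (3), with $T=K+S$ and known $\mu$, $L$, and put $\kappa=L/\mu$. A $K$-sparse $x\in C$ satisfying (1) can be found within the query bound of Theorem 2 in either of the following cases:*

*(a) $R=2$ and $K\ge(2\kappa-1)S$;*

*(b) $R\ge K$ and $K\ge\kappa S$.*

The required changes to the algorithm are given in Appendix A.5.

## 4 Applications

Throughout this section, optimality refers to polynomially many queries, with $\kappa>1$ fixed and $S\to\infty$.

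### 4.1 Convex Sparse Approximation

Consider the simplex with $\kappa=\rho_+(K+1)/\rho_-(K+S)$, as in Theorem 2 of Yuan & Yan (2012). By Theorem 3(b), a different algorithm reduces the sparsity $4\kappa S\ln(\epsilon_0/\epsilon)$ to $\lceil\kappa S\rceil$. By Theorem 1, the constant cannot be lowered.

The smoothness level is essential to this conclusion. We have $\Gamma(\alpha,\sigma)<1$ whenever $\alpha<1$. Thus $\kappa S$ atoms no longer suffice if smoothness is measured at level $0.99K$, even when strong convexity holds at level $100K$.

### 4.2 Coordinatewise and Non-Negative Learning

For the classical ratio $\kappa=\rho_+(1)/\rho_-(K+S)$, Theorem 1 requires $(2\kappa-1-o(1))S$ atoms. Theorem 2 attains this when a majorant is known. Theorem 3(a) attains it without a majorant for the ratio $\rho_+(2)/\rho_-(K+S)$.

For least squares, logistic regression and the squared hinge loss, with or without a ridge term, $B=\nabla^2f(0)$ is a majorant. Conditions (3) and (4) then have the same best constant $L$ at every level $R$.

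### 4.3 Low-Rank and Semidefinite Learning

The same threshold governs the dictionaries of rank-one matrices and of rank-one positive semidefinite matrices. For example, with $\kappa=\rho_+(2)/\rho_-(K+S)$, rank $\lceil(2\kappa-1)S\rceil$ suffices to match every rank-$S$ competitor to accuracy $\epsilon$. The constant $2\kappa-1$ is optimal, with or without the semidefinite constraint.

## 5 Related Work

Axiotis & Sviridenko (2021a) obtained sparsity $(12\kappa+6)S$, independent of $\epsilon$, for unconstrained vectors with $\kappa=\rho_+(2)/\rho_-(K+S)$. Theorem 3(a) gives the optimal constant for this ratio. For matrices, Axiotis & Sviridenko (2021b) obtained rank $O(S\min\{\kappa\ln(\epsilon_0/\epsilon),\kappa^2\})$.

Liu & Barber (2020) showed that $K/S=2\kappa-1$ is the threshold for optimal iterative thresholding with step size $1/L$. Their curvature conditions compare pairs of $K$-sparse points, and their lower bound concerns that family of algorithms. In our setting the same constant limits all algorithms when $R=o(K)$. Given a majorant, it can be beaten as soon as $R$ is a positive fraction of $K$.

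Lin et al. (2026) ruled out sparsity $O(\kappa^{1-\gamma}S)$ in polynomial time for least squares, for every fixed $\gamma\in(0,1]$, under a version of the Small-Set Expansion Hypothesis. Our bound is unconditional and has the exact constant, but it is an oracle bound for non-quadratic objectives. Neither result implies the other.

Several of our tools have earlier sources.

- Hiding a random set from an oracle is standard in submodular optimization (Svitkina & Fleischer, 2011; Harshaw et al., 2019).
- Pairwise rounding comes from Deville & Tillé (1998) and Ageev & Sviridenko (2004).
- The use of random sparsification to extend sparse curvature bounds to dense vectors follows Maurey's method, as in Oliveira (2013).
- The head and tail are those of the $k$-support norm (Argyriou et al., 2012), and $p$ is a subgradient of the minimax concave penalty (Zhang, 2010).
- Gradients at shrunken points were used to linearize continuous submodular problems by Zhang et al. (2022).

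## 6 Conclusion

For objectives with a known quadratic majorant, we found the asymptotic threshold between polynomial and exponential query complexity in the regime (6). For $T=K+S$, the necessary sparsity falls from $(2\kappa-1)S$ to $\kappa S$ as the smoothness level rises from $1$ to $K$.

Three questions remain open. We do not know whether the intermediate thresholds are attainable under (3) alone. We have not determined the threshold for $T<K+S$. We also do not know whether the same curve is a computational barrier for explicitly given quadratics.

## Appendix A: Technical Proofs

### A.1 The Proof of Theorem 1

**Parameters.** For $w\in[0,1)$, let
$$\Gamma_w=\frac{1+\alpha\sigma w/(1-w)}{1+\sigma w}.$$
If $\alpha>0$, then $s=s(\alpha,\sigma)<1$, and (5) gives $\Gamma_s=\Gamma(\alpha,\sigma)$. If $\alpha=0$, then $\Gamma_w\to\Gamma(0,\sigma)$ as $w\to1$. In both cases we can fix $w\in(0,1)$ with $1+(m-1)\Gamma_w<\kappa$.

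For constants $c,\theta\in(0,1)$ to be chosen, set
$$a=\frac{wS}{T-S+wS},\qquad\gamma=c(1-a),\qquad\beta=\frac{ca}{1-w},$$
$$L=1+\theta+\frac{\beta R}S,\qquad\mu=1-3\theta-\gamma.$$
For large $S$ we have $T\ge2S$, so $a\le1/2$. Under (6), $a\to\sigma w/(m+\sigma w)$. At the boundary values $c=1-1/m$ and $\theta=0$, the limit of $L/\mu$ is
$$\frac{m+\sigma w+(m-1)\alpha\sigma w/(1-w)}{1+\sigma w}=1+(m-1)\Gamma_w<\kappa.$$
By continuity, we can fix $c$ slightly above $1-1/m$, and then $\theta$ small, so that $L\le\kappa\mu$ for large $S$ and
$$c+3\theta<1,\qquad c(1-\theta)^2>1-1/m.\tag{10}$$
Define $f$ by (7). For large $S$, we have $\|\nabla f(0)\|=\sqrt N(\beta/S+1/K)\le\sqrt N$.

**Smoothness and convexity.** Put $h(x)=\langle u,x\rangle-\theta\|x\|$ and $\psi=\frac12h_+^2$. The function $\psi$ is continuously differentiable. Where $h(x)>0$, its second derivative in direction $d$ is
$$\big(\langle u,d\rangle-\theta\langle\hat x,d\rangle\big)^2-\theta\frac{h(x)}{\|x\|}\big(\|d\|^2-\langle\hat x,d\rangle^2\big),\qquad\hat x=\frac x{\|x\|}.$$
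Since $\|u\|=1$, this lies between $-\theta\|d\|^2$ and $\langle u,d\rangle^2+3\theta\|d\|^2$.

As $h$ is concave, each line meets $\{h>0\}$ in an interval, outside which $\psi=0$. Integrating along lines gives
$$(1-3\theta)\|d\|^2+\frac\beta S(\operatorname{tr}d)^2-c\langle u,d\rangle^2\le2D_f(x,d)\le(1+\theta)\|d\|^2+\frac\beta S(\operatorname{tr}d)^2.\tag{11}$$
By (10), $f$ is convex. The right side of (11) defines an operator $B$ that does not depend on $\Pi$. It satisfies (4), because $(\operatorname{tr}d)^2\le R\|d\|^2$ for $R$-sparse $d$.

**Restricted strong convexity.** Let $d$ be $T$-sparse, and let $P$ project onto its column space. Then $\langle\Pi-aI,d\rangle=\langle P(\Pi-aI),d\rangle$, and
$$\|P(\Pi-aI)\|^2=(1-2a)\langle P,\Pi\rangle+a^2\operatorname{tr}P\le(1-2a)S+a^2T=S(1-a)(1-a+aw).$$
The last equality uses $a(T-S)=wS(1-a)$. Hence
$$|\langle u,d\rangle|\le\sqrt{(1-a)(1-a+aw)}\,\|d\|+a\frac{|\operatorname{tr}d|}{\sqrt S}.$$
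By the Cauchy–Schwarz inequality,
$$c\langle u,d\rangle^2\le\Big[\frac{c(1-a)(1-a+aw)}\gamma+\frac{ca^2}\beta\Big]\Big[\gamma\|d\|^2+\frac\beta S(\operatorname{tr}d)^2\Big].$$
The first bracket equals $(1-a+aw)+a(1-w)=1$. Substituting into (11) proves (2), and with it part (a).

**The gap.** Every $K$-sparse $x$ satisfies
$$\frac12\|x\|^2\ge\frac{(\operatorname{tr}x)^2}{2K}\ge\frac1{2K}+\frac{\operatorname{tr}x-1}K,$$
so $f_0(x)\ge1/(2K)$. On the other hand, $\bar x=\Pi/S$ has
$$f(\bar x)=\frac{1-c(1-\theta)^2}{2S}.$$
By (10), for small $c_0$ and large $S$,
$$f_0(x)>f(\bar x)+c_0/S\quad\text{for every $K$-sparse }x.\tag{12}$$

**A fixed query rarely detects $\Pi$.** Fix $x$ with $\|x\|=1$, and let $y$ be its symmetric part. Now let $P$ be the spectral projector of $y$ for the eigenvalues above $\theta/(2\sqrt S)$. Then $\operatorname{tr}P\le4S/\theta^2$ and $y\preceq\frac\theta{2\sqrt S}I+PyP$. It follows that
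$$\langle u,x\rangle\le\frac\theta2+\frac{\|P\Pi\|}{\sqrt S}.$$
So $h(x)>0$ forces $\|P\Pi\|^2>\theta^2S/4$.

For vectors, $\|P\Pi\|^2$ is the size of the intersection of a random $S$-subset with a fixed set of size at most $4S/\theta^2$. When $N/S$ exceeds a suitable constant, a union bound shows that the event has probability at most
$$2^S\Big(\frac{4S}{\theta^2N}\Big)^{\theta^2S/4}\le\Big(\frac SN\Big)^{\theta^2S/8}.$$

For matrices, realize $\Pi$ as the projector onto the range of a standard Gaussian $N\times S$ matrix $Z$. Then $\|P\Pi\|\le\|PZ\|/s_{\min}(Z)$, where $s_{\min}$ denotes the least singular value. For $t>0$, each of the events
$$s_{\min}(Z)<\sqrt N-\sqrt S-t,\qquad\|PZ\|>\sqrt{S\operatorname{tr}P}+t$$
has probability at most $e^{-t^2/2}$. The first bound is Theorem II.13 of Davidson & Szarek (2001), and the second is Gaussian concentration.

If $N\ge256S/\theta^4$, we obtain $s_{\min}(Z)\ge\sqrt N/2$ and $\|PZ\|\le\theta\sqrt{SN}/4$, except with probability
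$$e^{-N/32}+e^{-\theta^2SN/128}\le e^{-N/64}\le(S/N)^{S/64}$$
for large $S$. Outside this event, $\|P\Pi\|^2\le\theta^2S/4$.

Since $h$ is positively homogeneous, in all cases $\Pr[h(x)>0]\le(S/N)^{c_0S}$ for every fixed $x$, provided $c_0$ is small enough.

**Conclusion.** Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output are at most $Q+1$ points that do not depend on $\Pi$. Except with probability $(Q+1)(S/N)^{c_0S}$, all of them have $h\le0$. At such points, $f$ and $f_0$ have equal values and gradients. The run on $f$ is then identical to the run on $f_0$, and it fails by (12). Averaging over the random choices proves (b). ∎

### A.2 The Proof of Lemma 1

Since $f$ is convex, $M=(B_{ij})_{i,j\in J}$ is positive semidefinite. Its diagonal entries are at most $L$. For $q\in[0,1]^J$, put
$$\Phi(q)=\sum_iq_i(1-q_i),\qquad\Omega(q)=\sum_iM_{ii}q_i(1-q_i)+L\ln(1+2\Phi(q)).$$
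Call a coordinate *fractional* if it lies in $(0,1)$. For distinct fractional coordinates $i,j$, a *transfer* is the step $\delta_{ij}(e_i-e_j)$ with $\delta_{ij}=\min(1-q_i,q_j)$. A transfer stays in the cube, preserves the sum, and reduces the number of fractional coordinates.

**Lemma 3.** *If $q$ has $\ell\ge2$ fractional coordinates, there is a random transfer $\Delta$ with*
$$\mathbb E\Delta=0,\qquad\mathbb E\big[\Delta^\top M\Delta+\Omega(q+\Delta)\big]\le\Omega(q).\tag{13}$$
*Moreover, for every $q\in[0,1]^J$ there is a random $\xi\in\{0,1\}^J$ with*
$$\mathbb E\xi=q,\qquad\sum_i\xi_i\le\Big\lceil\sum_iq_i\Big\rceil,\qquad\mathbb E(\xi-q)^\top M(\xi-q)\le\Omega(q).$$

*Proof.* Choose the ordered pair $(i,j)$ with probability $\omega/(\delta_{ij}(\delta_{ij}+\delta_{ji}))$, where $\omega$ is the normalizing constant. The pairs $(i,j)$ and $(j,i)$ together contribute $0$ to the mean and $\omega(e_i-e_j)(e_i-e_j)^\top$ to the covariance. Thus, on the fractional coordinates,
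$$\mathbb E\Delta\Delta^\top=\omega(\ell I-\mathbf 1\mathbf 1^\top).$$

Let $b\le\ell L$ be the sum of $M_{ii}$ over these coordinates. Then $\mathbb E\Delta^\top M\Delta\le\omega\ell b$, while the first term of $\Omega$ decreases in expectation by $\omega(\ell-1)b$.

Also, $\Phi$ decreases in expectation by $\omega\ell(\ell-1)$, and $\Phi(q)\le\ell/4$. By concavity, the second term of $\Omega$ decreases in expectation by at least
$$\frac{2L\omega\ell(\ell-1)}{1+\ell/2}\ge L\omega\ell\ge\omega b.$$
This proves (13).

If only one coordinate is fractional, rounding it without bias also satisfies (13). Repeating these steps gives a finite martingale that ends at a point $\xi\in\{0,1\}^J$. The sum can change only in a final single-coordinate step, which rounds it to an adjacent integer. Adding (13) over the steps, whose increments are orthogonal, proves the last claim. ∎

*Proof of Lemma 1.* We may assume that $x$ has more than $K$ atoms. Put
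$$x(q)=\sum_{i\in H}x_iv_i+\lambda\sum_{i\in J}q_iv_i,\qquad\hat U(q)=f(x(q))+\frac{\lambda^2}2\Omega(q).$$
Start from $q=\pi$, where $\hat U(\pi)\le U(x)$. The sum of $q$ is the integer $k$, so there is never exactly one fractional coordinate.

By (4) and (13), some transfer does not increase $\hat U$. Find one by trying all of them. After at most $N$ transfers, $q$ is a $0$–$1$ vector with $k$ ones. Then $x(q)$ is $K$-sparse, lies in $C$, and satisfies $f(x(q))=\hat U(q)\le U(x)$. ∎

### A.3 The Proof of Lemma 2

For $K$-sparse $x$, (9) follows from convexity. So assume that $x$ has more than $K$ atoms. Conditions (2) and (4) give $\mu\le M_{ii}\le L$. Put
$$W=\sum_{i\in J}(M_{ii}-\mu)\pi_i(1-\pi_i)+L\Lambda.$$

**Step 1: strong convexity between $z$ and $\bar x$.** We claim that
$$f(\bar x)\ge f(z)+\langle\nabla f(z),\bar x-z\rangle+\frac\mu2\|\bar x-z\|^2-\frac{\hat\sigma s^2\lambda^2}2W.\tag{14}$$
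Apply Lemma 3 to $q_i=\min(1,\pi_i/\hat\sigma)$, and set
$$Y=z+\hat\sigma s\lambda\sum_{i\in J}(\xi_i-q_i)v_i.$$
Then $\mathbb EY=z$. If $\xi_i=0$, then $q_i<1$, and the coefficient of $v_i$ in $Y$ vanishes. Since $|H|+k/\hat\sigma\le K/\hat\sigma=T-S$, the point $Y$ has at most $|H|+\lceil k/\hat\sigma\rceil\le T-S$ atoms. Hence $\bar x-Y$ is $T$-sparse.

Because $\hat\sigma\le1$, we have $\hat\sigma q_i(1-q_i)\le\pi_i(1-\pi_i)$ and $\hat\sigma\ln(1+2K/\hat\sigma)\le\Lambda$. Together with $\mathbb E\|\xi-q\|^2=\Phi(q)\le K/\hat\sigma$, Lemma 3 gives
$$V:=\mathbb E\big[\langle Y-z,B(Y-z)\rangle-\mu\|Y-z\|^2\big]\le\hat\sigma s^2\lambda^2W.$$

Let $\varphi=f-\frac\mu2\|\cdot\|^2$ and $d=\bar x-z$. For any $y\in\mathcal E$ and real $\eta$, apply first (2) and then (4):
$$2\varphi(y)\le\mathbb E\big[\varphi(y+\eta(\bar x-Y))+\varphi(y-\eta(\bar x-Y))\big]\le\varphi(y+\eta d)+\varphi(y-\eta d)+\eta^2V.\tag{15}$$
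Thus $\chi(t)=\varphi(z+td)+t^2V/2$ is continuous and midpoint convex, hence convex. The inequality $\chi(1)\ge\chi(0)+\chi'(0)$ yields (14).

**Step 2: smoothness at level $R$.** We claim that
$$\hat\alpha\,\pi^\top(M-\mu I)\pi+W\le(L-\mu)K+L\Lambda.\tag{16}$$
It is enough to prove
$$\hat\alpha\sum_{i\ne j}\pi_i\pi_jM_{ij}\le\sum_i\pi_i(L-M_{ii}).\tag{17}$$
Indeed, the diagonal terms on the left of (16) total
$$\sum_i(M_{ii}-\mu)(\hat\alpha\pi_i^2+\pi_i-\pi_i^2)\le\sum_i(M_{ii}-\mu)\pi_i.$$
Adding this to (17) gives the bound $(L-\mu)k\le(L-\mu)K$.

For $R=1$, (17) is immediate. Let $R\ge2$ and $A\subseteq J$. If $|A|\le R$, testing (4) on $\sum_{i\in A}v_i$ gives
$$\sum_{i\ne j\in A}M_{ij}\le\sum_{i\in A}(L-M_{ii}).$$
If $|A|>R$, averaging over the $R$-subsets of $A$ gives the same inequality with an extra factor $(|A|-1)/(R-1)$ on the right. Since $R-1\le K$, in both cases
$$(R-1)\sum_{i\ne j\in A}M_{ij}\le\max(K,|A|-1)\sum_{i\in A}(L-M_{ii}).$$

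Now include each $i$ in $A$ independently with probability $\pi_i$. Given $i\in A$, the variable $|A|-1$ has mean and variance at most $K$. The conditional mean of $\max(K,|A|-1)$ is therefore at most $K+\sqrt K$. Taking expectations proves (17).

**Step 3: combining the bounds.** By (4),
$$f(x)\le f(z)+\langle\nabla f(z),x-z\rangle+\tfrac12(1-s)^2\lambda^2\pi^\top M\pi.$$
Also $U(x)=f(x)+\frac{\lambda^2}2(W+\mu k-\mu\|\pi\|^2)$. Combining these with (14) and (5) gives
$$U(x)-f(\bar x)\le\langle\nabla f(z),x-\bar x\rangle-\frac\mu2\|\bar x-z\|^2+\frac{\lambda^2}2\Xi,$$
where
$$\Xi=(1+\hat\sigma s^2)\big[\hat\alpha\,\pi^\top(M-\mu I)\pi+W\big]+\mu k-\mu s(2-s)\|\pi\|^2.$$
By (16) and (8), the first term of $\Xi$ is at most $\mu K(K/S-1)$. Therefore
$$U(x)-f(\bar x)\le\langle\nabla f(z),x-\bar x\rangle+\frac\mu2\Big[S\tau^2-|H|\lambda^2-s(2-s)\sum_{i\in J}x_i^2-\|\bar x-z\|^2\Big].\tag{18}$$

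**Step 4: sparsity of the competitor.** It remains to bound the bracket in (18) by $2\langle p,x-\bar x\rangle$. This step uses only $K\ge S$ and $s\in[0,1]$.

The coefficients of $p+z$ are $\max(\tau,z_i)$. Since $\bar x$ is $S$-sparse, $\langle p+z,\bar x\rangle$ is at most $\|\bar x\|$ times the Euclidean norm of the $S$ largest coefficients. For matrices this follows from von Neumann's trace inequality. Hence
$$\langle p,\bar x\rangle-\tfrac12\|\bar x-z\|^2\le\tfrac12\Big[S\tau^2+\sum_i(z_i^2-\tau^2)_+\Big]-\tfrac12\|z\|^2=\tfrac12S\tau^2-\tfrac12\sum_i\min(z_i,\tau)^2.$$
It thus suffices to show that
$$S\tau^2\le\langle p,x\rangle+\tfrac12\sum_i\min(z_i,\tau)^2+\tfrac12|H|\lambda^2+\tfrac12s(2-s)\sum_{i\in J}x_i^2.$$
The left side equals $\tau K\lambda=\sum_{i\in H}\tau\lambda+\sum_{i\in J}\tau x_i$. We compare the two sides index by index, using $\lambda\le\tau$.

A tail index contributes to the right side exactly
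$$(\tau-sx_i)x_i+\tfrac12s^2x_i^2+\tfrac12s(2-s)x_i^2=\tau x_i.$$
A head index, with $t=\min(x_i,\tau)\in[\lambda,\tau]$, contributes
$$\tau t-\tfrac12t^2+\tfrac12\lambda^2=\tau\lambda+(t-\lambda)\Big(\tau-\frac{t+\lambda}2\Big)\ge\tau\lambda.$$
This proves (9). ∎

### A.4 The Proof of Theorem 2

Suppose first that $C$ is unbounded. By (2), an $S$-sparse $\bar x$ with $f(\bar x)\le f(0)$ has $\|\bar x\|\le2\|\nabla f(0)\|/\mu$, so it survives the truncation. Every other competitor is matched by $0$. If $r=0$, then $0$ is optimal. We may therefore assume that $C$ is bounded and $r>0$.

Every direction is a sum of at most $N$ orthogonal $1$-sparse directions. Convexity and (3) then give $D_f(x,d)\le\frac{NL}2\|d\|^2$, so $\nabla f$ is $NL$-Lipschitz. On $C$ we have $\|z\|\le r$ and $\tau\le K\lambda\le r$. Hence $\|F(x)\|\le G$.

Within its affine hull, of dimension $n'\le n$, the set $C$ contains a ball of radius $r/(2N)$. Put $\delta=\min(1,\epsilon/(2rG))$. For an $S$-sparse $\bar x\in C$, the set $C_\delta=\bar x+\delta(C-\bar x)\subseteq C$ contains a ball of radius $\delta r/(2N)$.

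Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n'+2)}$ (Grötschel et al., 1988). After more than $2n(n+1)\ln(2N/\delta)$ iterations, some $y\in C_\delta$ has therefore been cut off. This can happen only at a feasible center $x$ with $\langle F(x),y-x\rangle>0$. By Lemma 2,
$$U(x)-f(\bar x)\le\langle F(x),x-\bar x\rangle<\langle F(x),y-\bar x\rangle\le2\delta rG\le\epsilon.$$
If the algorithm stops early, (9) gives $U(x)\le f(\bar x)$ directly.

Each iteration uses at most two queries, and Lemma 1 accounts for the rest. The final assertion follows from the continuity of $\Gamma$, since $\hat\alpha\to\alpha$, $\hat\sigma\to\sigma$ and $\Lambda/K\to0$. ∎

### A.5 The Proof of Theorem 3

In each case we choose $s$ and redefine $U$ at points with more than $K$ atoms. We then verify the conclusion of Lemma 1 and inequality (18). Step 4 of Appendix A.3 and the argument of Appendix A.4 apply unchanged.

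**(a)** Take $s=1$, so that $z=x$, and let $U(x)=f(x)+\frac L2\lambda^2\Phi(\pi)$.

The martingale of Lemma 3 started at $\pi$ uses only transfers, because $\sum_i\pi_i$ is an integer. Transfers are $2$-sparse, so (3) gives, for every $y$ and $\eta$,
$$\mathbb Ef\Big(y+\eta\sum_i\Delta_iv_i\Big)\le f(y)+\frac{L\eta^2}2\mathbb E\|\Delta\|^2.\tag{19}$$
Moreover, $\Phi$ decreases in expectation by exactly $\mathbb E\|\Delta\|^2$. The rounding in Appendix A.2 therefore works with $L\Phi$ in place of $\Omega$.

Applying (19) along the whole martingale also proves (15), with $V=(L-\mu)\lambda^2\Phi(\pi)$. Thus
$$U(x)-f(\bar x)\le\langle\nabla f(x),x-\bar x\rangle+\frac\mu2\big[(2\kappa-1)\lambda^2\Phi(\pi)-\|\bar x-x\|^2\big].$$
This implies (18), since
$$(2\kappa-1)\Phi(\pi)\le\frac KS\big(K-|H|-\|\pi\|^2\big)\le\frac{K^2}S-|H|-\|\pi\|^2.$$

**(b)** Take $s=0$, so that $z$ is the head of $x$, and let
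$$U(x)=f(z)+\langle\nabla f(z),x-z\rangle+\tfrac L2\lambda^2k.$$
Form $x'$ by adding to $z$ the $k$ tail atoms with the smallest values of $\langle\nabla f(z),v_i\rangle$, each with coefficient $\lambda$. Then $x'\in C$ is $K$-sparse and $\langle\nabla f(z),x'-x\rangle\le0$. By (3), $f(x')\le U(x)$.

The difference $\bar x-z$ is $(K+S)$-sparse, so (2) applies to it directly. Together with $\kappa k\le\frac KS(K-|H|)\le\frac{K^2}S-|H|$, this gives (18). ∎
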